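# Sharp detection and identification of sparse short segments under unknown and irregular noise

Claude

*Autonomous unpublished manuscript*

**Summary.** Copy number analysis leads to the problem of finding short shifted segments among $n$ observations whose errors are independent with a common unknown distribution. The local median method of Cai, Jeng and Li is near optimal among procedures that see only the medians, but it can be far from optimal for the original data. We construct a procedure that matches, with the sharp constant, an oracle that sees the original data and knows the noise distribution, the shift and the length. For lengths that tend to infinity and are $n^{o(1)}$, whenever the oracle can detect a segment, the procedure detects and consistently estimates a segment that is longer by a factor $1+\varepsilon$. This holds uniformly over all unimodal noise distributions, with no condition on smoothness, symmetry or tails, and over broad classes of multimodal and lattice distributions. The critical length is determined by Chernoff divergences, and the same formula gives the sharp threshold for approximately locating polynomially many segments. For completely arbitrary noise, the procedure attains the critical length of the best grouping of the data values into $n^{o(1)}$ intervals. Neither bound $n^{o(1)}$ can be replaced by a fixed power of $n$.

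*Keywords*: Adaptation; Chernoff divergence; Copy number variant; Detection boundary; Non-regular location model; Scan statistic

## 1. Introduction

A deleted or duplicated stretch of DNA changes the depth of sequencing reads over a short part of a very long genome. The noise in such data may be skewed, heavy tailed or discrete, and its distribution is seldom known. Following Cai *et al.* (2012), we consider the model

$$Y_i=\alpha_i+\xi_i,\qquad \alpha_i=\sum_{j=1}^q\mu_j\mathbf 1\{i\in I_j\},\qquad 1\le i\le n. \tag{1}$$

Here $I_1,\dots,I_q$ are disjoint intervals, numbered from left to right, the shifts $\mu_j\ne0$ have either sign and the $\xi_i$ are independent with distribution $F$. All of these are unknown and may depend on $n$. Detection means testing $H_0:q=0$ against $H_1:q\ge1$, and identification means estimating the segments.

For standard normal noise and short segments, both problems have the boundary $|\mu_j|\sqrt{|I_j|}=\sqrt{2\log n}$ (Arias-Castro *et al.*, 2005; Jeng *et al.*, 2010). Cai *et al.* (2012) treated an unknown symmetric density $h$ that is smooth and positive at 0. By scanning local medians they identified $n^{o(1)}$ separated segments, of lengths between $\log^2n$ and $n^{o(1)}$, provided that

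$$|\mu_j|\sqrt{|I_j|}\ge\frac{\sqrt{2(1+\varepsilon)\log n}}{2h(0)}. \tag{2}$$

Their matching lower bound concerns only procedures based on the medians.

Later work has extended the theory in several directions. Chan and Walther (2013) and Kou (2017) obtained sharp Gaussian results for long segments, and Kou posed the case of polynomially many segments as an open problem. Arias-Castro *et al.* (2018) showed that a permutation scan matches the oracle scan to first order in natural exponential families, and they quantified the loss of the rank scan, which is a factor 1.023 for normal noise. Walther and Perry (2022) studied the calibration of scans, including distribution-free versions, and Jula Vanegas *et al.* (2022) developed multiscale quantile segmentation. These methods scan a score that is chosen in advance, such as the observation, its rank or its sign.

Learning the score from the data is classical in regular models (Stone, 1975; Bickel, 1982; Ritov, 1990). A density with a jump, a pole or a sharp edge carries information of a different order (Ibragimov and Has'minskii, 1981). For location estimation, adaptation to such features has been obtained up to logarithmic factors by Compton and Valiant (2025) and up to constant factors by Wang and Gao (2026), under symmetry and conditions related to log-concavity. We know of no earlier work that attains the oracle boundary in model (1) for unknown irregular noise.

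In this paper we determine that boundary for short segments and attain it. For probability measures $P$ and $Q$, let

$$C_s(Q,P)=-\log\int(\mathrm dQ)^{1-s}(\mathrm dP)^s,\qquad 0<s<1.$$

Let $F_\mu$ be the distribution of $\xi_1+\mu$. For $0<u\le\log n$, define the *critical length*

$$\ell^*(\mu,u)=\inf_{0<s<1}\frac{s\log n+(1-s)u}{C_s(F_\mu,F)}. \tag{3}$$

This is the classical bound on the sample size for testing a known $F$ against a known $F_\mu$ with error probabilities $1/n$ and $e^{-u}$ (Chernoff, 1952; Hoeffding, 1965). See Pensia *et al.* (2024) and Cheng *et al.* (2024) for non-asymptotic treatments of that problem. Our contribution is to attain it without knowing $F$ or $\mu$, and to show that it is the exact boundary in model (1).

Suppose that the segment lengths tend to infinity, that they are at most a known $L=n^{o(1)}$ and that their sum is at most $n^{1-b}$ for some $b>0$. We prove the following results.

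(a) Let $F$ be any unimodal distribution or, more generally, a tame distribution in the sense of Section 2.3. A single segment is detected and consistently estimated if its length exceeds $(1+\varepsilon)\ell^*(\mu,u)$ for some $u\to\infty$. If its length is below $(1-\varepsilon)\ell^*(\mu,u)$ for a fixed $u$, even an oracle cannot detect it consistently.

(b) For the same distributions and $q\to\infty$, the sharp threshold for locating every segment to within distance $L$ is $\ell^*(\mu,\log q)$.

(c) For arbitrary $F$, the upper bounds hold with the critical length of the best grouping of the data values into $n^{o(1)}$ intervals.

Two intervals already recover the identification theorem of Cai *et al.* (2012), and the gain over condition (2) can be in the rate. Uniform noise satisfies their assumptions, and condition (2) then needs a shift of order $\sqrt{\log(n)/|I|}$. For a single short segment our procedure needs only $|\mu|\,|I|\to\infty$.

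Section 2 describes the transformation and the detector, and Section 3 gives the identification procedure and the main theorem. Section 4 contains examples and shows that the restrictions to $n^{o(1)}$ are necessary. Section 5 is a discussion. Proofs are in Appendix A.

## 2. Data transformation and adaptive detection

Almost all the observations are noise, so $F$ can be estimated from the data, and translating the estimate gives an estimate of every $F_\mu$. We use this to build a small family of scores that contains a nearly optimal score for each $\mu$.

### 2.1. Quantile score transformation

Let $L\le n/3$ be the largest length to be scanned. It is the only tuning parameter. Let $T_1$ and $T_2$ consist of the first and the last $\lfloor n/3\rfloor$ indices. For an interval $I$ with $|I|\le L$, the *training set* is $T_1$ if $I\cap T_1=\emptyset$ and $T_2$ otherwise, so it is disjoint from $I$. Let $\hat F$ be the empirical distribution of the training observations, and put $\hat F^{-1}(p)=\min\{x:\hat F((-\infty,x])\ge p\}$.

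For each $m\in\{2,4,8,\dots\}$ with $m\le n^{1/5}$, cut the real line at the points $\hat F^{-1}(k/m)$, $1\le k<m$. The *bins* are the cut points themselves and the open intervals that remain. There are fewer than $2m$ bins, and each open bin has $\hat F$-mass at most $1/m$.

Let $G$ put mass $m^{-2}$ at each of $\hat F^{-1}(k/m^2)$, $1\le k\le m^2$. Its distribution function is that of $\hat F$ rounded down to a multiple of $m^{-2}$. Hence

$$|G(A)-\hat F(A)|\le m^{-2}\quad\text{for every interval }A. \tag{4}$$

Write $G_\nu$ for the translate of $G$ by $\nu\in\mathbb R$, and $[x]_M$ for the point of $[-M,M]$ nearest to $x$. Define the score

$$f_{m,\nu}(y)=\left[\log\frac{G_\nu(A)}{G(A)}\right]_{(\log m)/2}\quad\text{for $y$ in bin }A, \tag{5}$$

with $0/0=1$. As $\nu$ varies, the score changes only when an atom of $G_\nu$ meets a cut point, which happens for at most $m^2(m-1)$ values of $\nu$. Thus $\mathcal F_m=\{f_{m,\nu}:\nu\in\mathbb R\}$ has at most $2m^3$ members, whatever the shape or scale of $F$.

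Clipped likelihood ratios go back to Huber (1965). Binned likelihood ratios were used for sequential change detection, with a known prechange distribution, by Lau *et al.* (2019).

### 2.2. Adaptive segment detection

Let $\mathcal S$ be the set of multiples of $1/\log n$ in $(0,1)$. For $|I|\le L$, define

$$X(I)=\max_{m}\max_{f\in\mathcal F_m}\max_{s\in\mathcal S}\left\{(1-s)\sum_{i\in I}f(Y_i)-|I|\log\int e^{(1-s)f}\,\mathrm d\hat F-4\log m\right\}. \tag{6}$$

Call $I$ *significant* if $X(I)>\lambda_n$, where

$$\lambda_n=\log(nL)+2\log\log n.$$

The adaptive segment detector (ASD) rejects $H_0$ if some interval is significant.

For an integer $K\ge2$, define $\ell_K^*(\mu,u)$ as in equation (3), with two changes. The measures $F_\mu$ and $F$ are replaced by their vectors of cell probabilities on a partition of $\mathbb R$ into at most $K$ intervals, and the infimum is also taken over these partitions. Single points count as intervals. By Hölder's inequality, $\ell_K^*\ge\ell^*$.

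Fix $\varepsilon\in(0,1]$. Our sparsity condition is

$$\max_j|I_j|\le L,\qquad KL\le n^{\varepsilon/20},\qquad\sum_j|I_j|\le n^{1-\varepsilon/4}. \tag{7}$$

If $KL=n^{o(1)}$ and $\sum_j|I_j|\le n^{1-b}$, its last two parts hold for every small $\varepsilon$ and large $n$. Our condition on the strength of segment $j$ is

$$|I_j|>(1+\varepsilon)\,\ell_K^*(\mu_j,u). \tag{8}$$

The quantities $\varepsilon$, $K=K_n$ and $u=u_n\le\log n$ enter only the analysis. The next two lemmas describe $X(I)$ outside and inside the segments, with no assumption on $F$.

**Lemma 1.** Assume expressions (1) and (7). For $n\ge n_0(\varepsilon)$ there is an event $E$ with $P(E^c)\le4/n$ such that

$$P\{X(I)>x,\ E\}\le4e^{-x}\log n$$

for all real $x$ and every interval $I$ of length at most $L$ that meets no segment.

**Lemma 2.** Assume expressions (1) and (7), and let $\omega_n\to\infty$ with $\omega_n\le u$. There is a sequence $r_n=8\log(KL)+o(\log n)$ such that the following holds for large $n$. If $|I_j|\ge\omega_n$, condition (8) holds and $I\subseteq I_j$ is an interval, then

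$$P\{X(I)\le\tau\log n-r_n,\ E\}\le e^{-\tau u},\qquad\tau=(1+\varepsilon/2)|I|/|I_j|.$$

These bounds control both types of error.

**Theorem 1.** Assume expressions (1) and (7). For $n\ge n_0(\varepsilon)$ and every $F$, the probability that some significant interval meets no segment is at most $4/\log n+4/n$. In particular, this bounds the type I error probability of the ASD.

**Theorem 2.** Assume expressions (1) and (7), with $F$ arbitrary and $u\to\infty$. If some segment satisfies $|I_j|\to\infty$ and condition (8), then the sum of the type I and type II error probabilities of the ASD tends to 0.

### 2.3. Optimality for the original data

An *oracle test* is any test based on $Y_1,\dots,Y_n$ that may depend on $F$, $\mu$ and $\ell$. Its *risk* is its type I error probability plus its largest type II error probability over the positions of a single segment with shift $\mu$ and length $\ell$.

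**Theorem 3.** Fix $\varepsilon\in(0,1)$ and $u>0$, and let $F$ be arbitrary. If $\ell\to\infty$, $\ell\le n^{\varepsilon/20}$ and $\ell\le(1-\varepsilon)\ell^*(\mu,u)$, then the risk of every oracle test is bounded away from 0 for large $n$.

It remains to compare $\ell_K^*$ with $\ell^*$. Call $F$ *$(B,\gamma)$-tame* if, for every $\mu$ and every $\delta\in(0,1)$, there are finite measures $P'$ and $Q'$ and a partition of $\mathbb R$ into at most $B\delta^{-\gamma}$ intervals such that

$$\|F-P'\|_1+\|F_\mu-Q'\|_1\le\delta$$

and, on each cell, $P'$ and $Q'$ are non-negative multiples of one measure. This property is invariant under affine changes of scale. By *tame* we mean that $B$ and $\gamma$ do not depend on $n$.

**Proposition 1.**

(a) All unimodal distributions are tame, with universal constants. For fixed $B_0,b>0$, the distributions with $P(|\xi_1|>x)\le B_0x^{-b}$ for all $x>0$ are also tame if they either live on the integers or have a density with $\int|h(x+t)-h(x)|\,\mathrm dx\le B_0|t|^b$ for all $t$.

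(b) Suppose that $F$ is tame, $L=n^{o(1)}$, $\omega_n\to\infty$ and $\omega_n\le u$. There is $K=n^{o(1)}$ such that, for large $n$, all $\mu$ and all $\ell\in[\omega_n,L]$,

$$\ell>(1+\varepsilon)\ell^*(\mu,u)\quad\text{implies}\quad\ell>(1+\varepsilon/3)\ell_K^*(\mu,u).$$

For tame noise and $L=n^{o(1)}$, theorem 2 therefore holds with $\ell^*$ in place of $\ell_K^*$, and it matches theorem 3.

## 3. Adaptive segment identification

The adaptive segment identifier (ASI) first finds the neighbourhoods of the segments and then scans them again at a lower threshold. A *component* of a set of indices is a maximal run of consecutive indices in it.

*Step 1*: let $W$ be the union of the significant intervals. If $W=\emptyset$, report no segment and stop.

*Step 2*: put $\lambda_n^*=\log(|W|L^2)+2\log\log n$. Select all intervals $I\subseteq W$ with $|I|\le L/2$ and $X(I)>\lambda_n^*$.

*Step 3*: for each component of the union of the selected intervals, find the smallest right end point and the largest left end point among the selected intervals in that component. Report the interval between these two points.

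Step 3 resembles the stopping rule of Page (1954), run once in each direction. Denote the reported intervals, from left to right, by $\hat I_1,\dots,\hat I_{\hat q}$.

Let $\underline d$ be the smallest distance between points of different segments, with $\underline d=\infty$ if $q=1$. We use two measures of accuracy. A set $W$ *locates* the segments if

$$\bigcup_jI_j\subseteq W\subseteq\Big\{i:\operatorname{dist}\Big(i,\bigcup_jI_j\Big)<L\Big\}. \tag{9}$$

The finer measure is the dissimilarity $D(\hat I,I)=1-|\hat I\cap I|/\sqrt{|\hat I||I|}$ that was used by Cai *et al.* (2012). Our main result is as follows.

**Theorem 4.** Assume expressions (1) and (7), with $F$ arbitrary, $q\ge1$ and $\min_j|I_j|\to\infty$. Suppose that every segment satisfies condition (8).

(a) If $u\to\infty$ and $u\ge\log q$, then with probability tending to 1 the set $W$ locates the segments and, when $\underline d>2L$, has exactly $q$ components.

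(b) If $u/\log(2q)\to\infty$, $KL=n^{o(1)}$ and $\underline d>L$, then there is $\delta_n\to0$ such that

$$P_{H_0}(\hat q>0)\to0,\qquad P\{\hat q=q,\ \hat I_j\subseteq I_j\text{ and }D(\hat I_j,I_j)\le\delta_n\text{ for all }j\}\to1. \tag{10}$$

If $F$ is tame and $L=n^{o(1)}$, both parts hold with $\ell^*$ in place of $\ell_K^*$ and with no condition on $K$.

For a single segment this gives a comparison with the oracle in which no divergence needs to be computed.

**Corollary 1.** Let $F$ be tame, $\ell\to\infty$ and $L=n^{o(1)}$, and let $\mu=\mu_n$ be arbitrary. Suppose that some oracle test has risk tending to 0 for shift $\mu$ and length $\ell$. Then, for every fixed $\varepsilon>0$, the ASI satisfies result (10) for a single segment with shift $\mu$ and any length between $(1+\varepsilon)\ell$ and $L$.

In location estimation, adaptation over all unimodal distributions is impossible (Compton and Valiant, 2025). It is possible here because the noise is learned from many more observations than a segment contains.

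Part (a) of theorem 4 allows $q$ to be a power of $n$. The next result shows that it is sharp for tame noise when $L=n^{o(1)}$.

**Theorem 5.** Fix $\varepsilon\in(0,1)$, and let $F$ be arbitrary. Suppose that $\ell\to\infty$, $q\to\infty$, $\ell\le L\le n^{\varepsilon/20}$, $q\le n^{1-\varepsilon/4}$ and

$$\ell\le(1-\varepsilon)\ell^*(\mu,\log q).$$

Consider all configurations of $q$ segments with shift $\mu$, length $\ell$ and $\underline d>2L$. For every estimator $W$, even one that knows $F$, $\mu$, $\ell$ and $q$, the smallest probability of event (9) over these configurations tends to 0.

For short segments and criterion (9), theorems 4 and 5 supply the optimality theory for polynomially many segments that Kou (2017) asked for. We do not claim that $D\to0$ at this threshold.

## 4. Examples and limits of adaptation

### 4.1. Critical lengths under various noise distributions

Table 1 gives $\ell^*$ in several cases. The last row concerns a fixed positive density $h$ whose logarithm is Lipschitz on each side of 0, with left and right limits $h_-\ne h_+$ at 0. Such a density is tame if it has a finite moment of some positive order. The other distributions are unimodal.

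**Table 1.** Critical lengths

| Noise | Shift | $\ell^*(\mu,u)$ |
|---|---|---|
| $N(0,1)$ | any | $2(\sqrt{\log n}+\sqrt u)^2/\mu^2$ |
| Standard exponential | $\mu>0$ | $(\log n)/\mu$ |
| Standard exponential | $\mu<0$ | $u/\lvert\mu\rvert$ |
| Uniform on $(-\frac12,\frac12)$ | $\lvert\mu\rvert<1$ | $-u/\log(1-\lvert\mu\rvert)$ |
| One jump | $\mu\downarrow0$, with $u=o(\log n)$ | $\dfrac{\{1+o(1)\}\log n}{\mu\{h_-\log(h_-/h_+)-h_-+h_+\}}$ |

With $u=\log q$, the first row has the form of the exact recovery threshold for sparse normal means (Butucea *et al.*, 2018). The other rows behave differently. For exponential noise the threshold depends on the sign of the shift. For uniform noise with $\mu\to0$, detection needs only $\ell|\mu|\to\infty$, whereas location needs $\ell|\mu|\ge\{1-o(1)\}\log q$ when $q\to\infty$. Thus detectable segments need not all be identifiable, even if $q=n^{o(1)}$.

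### 4.2. Comparison with the local median method

**Proposition 2.** Let $F$ have a fixed density $h$.

(a) Suppose that $F$ has median 0 and that $h$ is positive and continuous at 0. Let $q=n^{o(1)}$, $L=n^{o(1)}$ and $\log^2n\le|I_j|\le L<\underline d$, and let every segment satisfy condition (2). Then the hypotheses of theorem 4, part (b), hold with $K=2$, a smaller $\varepsilon$ and a suitable $u$.

(b) Suppose that $h$ is absolutely continuous with $\mathcal I=\int h'^2/h<\infty$. If $\mu\to0$ and $K\to\infty$, then

$$\ell_K^*(\mu,u)\le\{2+o(1)\}\frac{(\sqrt{\log n}+\sqrt u)^2}{\mathcal I\mu^2}.$$

By part (a), the ASI is consistent whenever the hypotheses of theorem 4 of Cai *et al.* (2012) hold. By part (b), for smooth noise the constant $2h(0)$ in condition (2) becomes $\sqrt{\mathcal I}$, as classical adaptive inference would suggest. Note that $2h(0)\le\int|h'|\le\sqrt{\mathcal I}$.

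### 4.3. Long segments and finely structured noise

Condition (7) requires a margin $\varepsilon$ proportional to $\log(KL)/\log n$. A loss of this order relative to the oracle is unavoidable, even when $F$ is known.

**Theorem 6.** Fix $a\in(0,1)$, and let $(K,\ell)$ be either $(5,\lceil n^a\rceil)$ or $(\lceil n^a\rceil,\lceil\log^2n\rceil)$. There are noise densities $h_n$ and finite sets $\mathcal M_n$ of shifts with the following properties.

(a) For each $\mu\in\mathcal M_n$ there is an oracle test for length $\ell$ that uses the data only through a partition into at most $K$ intervals. The risks of these tests tend to 0 uniformly in $\mu$.

(b) For a single segment of length $\lceil(1+a/10)\ell\rceil$, with unknown position and unknown $\mu\in\mathcal M_n$, every test has worst-case sum of error probabilities at least $1-o(1)$.

In the first case the densities $h_n$ are tame.

Hence corollary 1 fails for every procedure if polynomial lengths are allowed, and also if the assumption on $F$ is dropped.

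## 5. Conclusion and further discussion

For sparse segments whose lengths tend to infinity and are $n^{o(1)}$, ignorance of a tame noise distribution costs nothing to first order, however irregular that distribution is. The reason is that log-likelihood ratios can be clipped at a level $o(\log n)$ without changing the critical length to first order. After clipping, a family of $n^{o(1)}$ scores serves every shift.

With partial sums the procedure takes $O(n^{8/5}L\log n)$ operations. Our results are asymptotic, the constants in statistic (6) were chosen for simple proofs and we have not studied finite sample performance. For polynomially long segments we do not obtain the sharp constants that are known for Gaussian noise. Theorem 6 shows that an oracle result there would need a smaller class of distributions. Dependent errors are also outside our analysis.

## Appendix A: Proofs

Throughout, $v=\log n$ and $g(s)=sv+(1-s)u$, which is non-decreasing in $s$. For finite measures $P$ and $Q$ and bounded $f$, put

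$$\Psi_s(f;Q,P)=(1-s)\int e^{-sf}\,\mathrm dQ+s\int e^{(1-s)f}\,\mathrm dP.$$

Exponential criteria of this type are standard in testing; see Goldenshluger *et al.* (2015). For $x,y\ge0$, the function $\psi(t)=(1-s)xe^{-st}+sye^{(1-s)t}$ is at least $x^{1-s}y^s$, and its derivative has the sign of $ye^t-x$. Hence $[\log(\mathrm dQ/\mathrm dP)]_M$ minimizes $\Psi_s(f;Q,P)$ over $|f|\le M$. We also write

$$\phi_s(x,y)=(1-s)x+sy-x^{1-s}y^s\ge0.$$

### A.1. Proof of lemma 1

Put $\rho=4n^{-\varepsilon/4}$ and $\eta=\sqrt{8v/n}$. For large $n$, at most a fraction $\rho$ of a training set lies in the segments, and at least $n/4$ of its indices lie outside them. Let $\hat F^0$ be the empirical distribution of the observations at the latter indices.

For any distribution, the empirical distribution function of $N$ independent observations has uniform error above $t$ with probability at most $2e^{-2Nt^2}$ (Massart, 1990). For a training set $T$, let $E_T$ be the event that $|\hat F^0(A)-F(A)|\le\eta$ for all intervals $A$. Then $P(E_T^c)\le2/n$. Put $E=E_{T_1}\cap E_{T_2}$. On $E_T$, for all intervals $A$,

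$$|\hat F(A)-F(A)|\le\eta+\rho,\qquad F(A)\le\frac{\hat F(A)}{1-\rho}+\eta. \tag{11}$$

Condition on the training observations for $I$, and suppose that $E_T$ holds. Every $f\in\mathcal F_m$ is constant on fewer than $2m$ bins and satisfies $m^{-1/2}\le e^{(1-s)f}\le m^{1/2}$. Therefore

$$\frac{\int e^{(1-s)f}\,\mathrm dF}{\int e^{(1-s)f}\,\mathrm d\hat F}\le\frac1{1-\rho}+2m^2\eta.$$

By condition (7), $L(\rho+n^{2/5}\eta)\to0$, so the $L$th power of the right-hand side is at most 2 for large $n$. The exponential of the expression in braces in equation (6) thus has conditional mean at most $2m^{-4}$. Markov's inequality and a union bound give the probability bound $\sum_m2m^3\cdot v\cdot2m^{-4}e^{-x}\le4ve^{-x}$. ∎

### A.2. Proof of lemma 2

We first show that clipping at level $o(\log n)$ is harmless for every pair of distributions.

**Lemma 3.** For $\varepsilon\in(0,1]$ there is $\omega_0(\varepsilon)$ with the following property. Let $\omega_0\le\omega\le\min(u,\ell)$, $u\le v$ and $M=v/\sqrt\omega$. Suppose that probability measures $P$ and $Q$ satisfy $\ell C_{s_1}(Q,P)\ge(1+\varepsilon)g(s_1)$ for some $s_1\in(0,1)$. Then there is $s\in\mathcal S$ such that $f^*=[\log(\mathrm dQ/\mathrm dP)]_M$ satisfies

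$$\Psi_s(f^*;Q,P)+e^{-M}/\ell\le\exp\{-(1+\varepsilon/2)g(s)/\ell\}. \tag{12}$$

*Proof.* Let $\kappa=\varepsilon/24$ and take $\omega_0\ge\kappa^{-2}$. The function $s\mapsto C_s$ is either identically infinite or concave and non-negative. Hence $C_s/s$ is non-increasing and $C_s/(1-s)$ is non-decreasing.

Let $s_2$ be the point of $[\kappa u/v,1-\kappa]$ nearest to $s_1$. Then $C_{s_2}\ge(1-\kappa)C_{s_1}$ and $g(s_2)\le(1+\kappa)g(s_1)$. Round $s_2$ down to $s\in\mathcal S$. Since $u\ge\kappa^{-2}$, we have $s\ge(1-\kappa)s_2$, and so $C_s\ge(1-\kappa)C_{s_2}$. With $c=g(s)/\ell$, it follows that

$$C_s\ge(1+\varepsilon)(1-3\kappa)c\ge c_1:=(1+3\varepsilon/4)c,\qquad\frac{\kappa u}{2v}\le s\le1-\kappa.$$

Put $\theta=\max\{e^{-sM}/(1-s),\,e^{-(1-s)M}/s\}$. We have $M^2\ge v\ge\omega$ and $1/s\le v$, and therefore

$$\theta\le\kappa^{-1}e^{-sM}+M^2e^{-\kappa M},\qquad sM\ge\frac{\kappa\sqrt\omega}2,\qquad c\le\frac{\min\{M,(1+2/\kappa)sM\}}{\sqrt\omega}.$$

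If $\omega_0$ is sufficiently large, these bounds give

$$(2\theta+e^{-M})e^{2c}\le\varepsilon/4. \tag{13}$$

In particular $\theta\le1$.

Next,

$$\min_{|t|\le M}\psi(t)\le x^{1-s}y^s+\theta\phi_s(x,y).$$

Indeed, without clipping the minimum equals $x^{1-s}y^s$. If $x>ye^M$ it is at most $xe^{-sM}$, and if $y>xe^M$ it is at most $ye^{-(1-s)M}$. Both quantities are at most $\theta\{(1-s)x+sy\}$, which proves the inequality. Integration gives

$$\Psi_s(f^*;Q,P)\le e^{-C_s}+\theta(1-e^{-C_s})\le e^{-c_1}+\theta(1-e^{-c_1})\le e^{-c_1}+2\theta c.$$

Finally, $1/\ell\le c$ and $e^{-(1+\varepsilon/2)c}-e^{-c_1}\ge e^{-2c}\varepsilon c/4$. Inequality (12) now follows from inequality (13). ∎

To prove lemma 2, write $\ell=|I_j|$, $\mu=\mu_j$ and $M=v/\sqrt{\omega_n}$. By condition (8), lemma 3 applies to the cell probabilities of some partition into at most $K$ intervals. It yields $s\in\mathcal S$ and a function $f^*$, constant on these cells and bounded in absolute value by $M$, that satisfies inequality (12) with $(Q,P)=(F_\mu,F)$.

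Let $m$ be the smallest power of 2 with $\sqrt m\ge10KLe^M$, and put $r_n=4\log m$. This has the form stated. By condition (7), $m\le n^{\varepsilon/10+o(1)}$. Thus $m\le n^{1/5}$ and $\eta+\rho\le m^{-2}$ for large $n$.

Condition on the training observations for $I$, and suppose that $E_T$ holds. By inequalities (4) and (11), every open bin has $F$-mass at most $2/m$, and for every interval $A$

$$|G(A)-F(A)|\le2m^{-2},\qquad|G_\mu(A)-F_\mu(A)|\le2m^{-2}.$$

On each bin, let $f^\circ$ equal the maximum of $f^*$ over that bin. Then $f^\circ\ge f^*$, so the integral against $F_\mu$ in $\Psi_s$ does not increase. The two functions differ on at most $K-1$ open bins. Hence

$$\Psi_s(f^\circ;F_\mu,F)\le\Psi_s(f^*;F_\mu,F)+2K/\sqrt m.$$

Consider functions that are constant on bins and bounded in absolute value by $(\log m)/2$. For these, replacing $(G_\mu,G)$ by either $(F_\mu,F)$ or $(F_\mu,\hat F)$ changes $\Psi_s$ by at most $\sqrt m\cdot2m\cdot2m^{-2}=4/\sqrt m$. The class contains $f^\circ$, and $f=f_{m,\mu}$ minimizes $\Psi_s(\cdot\,;G_\mu,G)$ over it. Since $(2K+8)/\sqrt m\le e^{-M}/\ell$, we obtain

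$$\Psi_s(f;F_\mu,\hat F)\le\Psi_s(f^*;F_\mu,F)+\frac{2K+8}{\sqrt m}\le\exp\{-(1+\varepsilon/2)g(s)/\ell\}.$$

Put $a_0=\log\int e^{(1-s)f}\mathrm d\hat F$ and $a_1=\log\int e^{-sf}\mathrm dF_\mu$. By concavity of the logarithm, $|I|\{sa_0+(1-s)a_1\}\le-\tau g(s)$. Let $V=(1-s)\sum_{i\in I}f(Y_i)-|I|a_0$. Markov's inequality for $e^{-sV/(1-s)}$ bounds the conditional probability of $V\le\tau v$ by

$$\exp\left[\frac{s\tau v+|I|\{sa_0+(1-s)a_1\}}{1-s}\right]\le e^{-\tau u}.$$

The result follows because $X(I)\ge V-r_n$. ∎

### A.3. Proofs of theorems 1 and 2

There are at most $nL$ intervals, so theorem 1 follows from lemma 1 with $x=\lambda_n$.

By condition (7), $\lambda_n+r_n\le\{1+9\varepsilon/20+o(1)\}v$. Lemma 2 with $I=I_j$ therefore gives, for large $n$,

$$P\{X(I_j)\le\lambda_n,\ E\}\le e^{-(1+\varepsilon/2)u}. \tag{14}$$

Taking $\omega_n=\min(u,|I_j|)$ proves theorem 2. ∎

### A.4. Proof of theorem 3

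The next lemma uses the classical change of measure to a tilted distribution (Blahut, 1974). A truncation makes it uniform in $P$ and $Q$.

**Lemma 4.** For $\varepsilon\in(0,1)$ there is $\omega_1(\varepsilon)$ with the following property. If $\min(\ell,u,v)\ge\omega_1$ and $\ell C_s(Q,P)\le(1-\varepsilon)g(s)$ for all $s\in(0,1)$, then there is a probability measure $\Gamma$ such that

$$P^{\otimes\ell}\ge\pi_0\Gamma,\qquad Q^{\otimes\ell}\ge\pi_1\Gamma,\qquad\pi_0=e^{-(1-\varepsilon/2)v},\quad\pi_1=e^{-(1-\varepsilon/2)u}.$$

*Proof.* Write $(P_0,P_1)=(P,Q)$ and $(v_0,v_1)=(v,u)$, and let KL denote Kullback–Leibler divergence. Let $\mathcal K$ be the set of $(x_0,x_1)\in\mathbb R^2$ for which some probability measure $R$ has $\ell\,\mathrm{KL}(R,P_k)\le x_k$ for $k=0,1$. This is a convex subset of $[0,\infty)^2$ that is preserved by increasing either co-ordinate. The probability measure $R_s$ proportional to $(\mathrm dQ)^{1-s}(\mathrm dP)^s$ satisfies

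$$s\,\mathrm{KL}(R_s,P)+(1-s)\,\mathrm{KL}(R_s,Q)=C_s,$$

so $\mathcal K$ is not empty.

Suppose that $(1-\varepsilon)(v,u)$ lies outside the closure of $\mathcal K$. Strict separation gives $s\in[0,1]$ with $\inf_{\mathcal K}\{sx_0+(1-s)x_1\}>(1-\varepsilon)g(s)$. Since $\mathcal K\subseteq[0,\infty)^2$, we can move $s$ slightly into $(0,1)$, and then $R_s$ gives a contradiction. Thus there is $R$ such that $d_k=\mathrm{KL}(R,P_k)$ satisfies

$$\ell d_k\le(1-\varepsilon)v_k+1\le v_k,\qquad k=0,1.$$

Here and below $\omega_1$ is taken sufficiently large.

Let $Z_k=\log(\mathrm dR/\mathrm dP_k)$. The inequality $z-1+e^{-z}\ge z^2/(2+z^+)$ and $E_Re^{-Z_k}\le1$ give $E_R\{Z_k^2/(2+Z_k^+)\}\le d_k$. Put $\kappa=\varepsilon^2/1024$. As $\kappa v_k\ge2$, we deduce that

$$R(Z_k>\kappa v_k)\le\frac2{\kappa\ell},\qquad E_R(Z_k^2;Z_k\le\kappa v_k)\le2\kappa v_kd_k,\qquad E_R(Z_k^-)^2\le2d_k.$$

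Let $H=\{Z_0\le\kappa v_0,\ Z_1\le\kappa v_1\}$ and $R'=R(\cdot\mid H)$. Then $R(H^c)\le4/(\kappa\ell)\le\frac12$. Since $E_R(Z_k;H)\le d_k+E_R(Z_k^-;H^c)$, the Cauchy–Schwarz inequality gives

$$\ell E_{R'}Z_k\le\frac{(1-\varepsilon)v_k+1+\sqrt{8v_k/\kappa}}{1-4/(\kappa\ell)}\le(1-7\varepsilon/8)v_k.$$

Also $\ell\operatorname{var}_{R'}(Z_k)\le4\kappa v_k^2$. By Chebyshev's inequality, under $R'^{\otimes\ell}$ the sum of the $\ell$ values of $Z_k$ exceeds $(1-3\varepsilon/4)v_k$ with probability at most $256\kappa/\varepsilon^2=\frac14$.

Let $\Gamma$ be $R'^{\otimes\ell}$ conditioned on neither sum exceeding its bound. Then

$$\frac{\mathrm d\Gamma}{\mathrm dP_k^{\otimes\ell}}\le2R(H)^{-\ell}e^{(1-3\varepsilon/4)v_k}\le2e^{8/\kappa}e^{(1-3\varepsilon/4)v_k}\le e^{(1-\varepsilon/2)v_k}.\qquad∎$$

Now take $N=\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$, which we call slots. Suppose that, under the alternative, one uniformly chosen slot has distribution $\bar Q$, where $\bar Q\ge\pi_1\Gamma$ and $F^{\otimes\ell}\ge\pi_0\Gamma$. Let $\Pi$ be the distribution of the data when that slot has distribution $\Gamma$ instead.

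Under $H_0$, the likelihood ratio of $\Pi$ is an average of $N$ independent variables with mean 1 that are bounded by $1/\pi_0$. The total variation distance between $\Pi$ and the null distribution is therefore at most $(N\pi_0)^{-1/2}$. Since the alternative distribution is at least $\pi_1\Pi$, every test has

$$\text{sum of error probabilities}\ge\pi_1\{1-(N\pi_0)^{-1/2}\}. \tag{15}$$

In theorem 3 we may assume that $u\ge\omega_1(\varepsilon)$, because $\ell^*(\mu,u)$ is non-decreasing in $u$. Apply lemma 4 to $(Q,P)=(F_\mu,F)$, and use inequality (15) with $\bar Q=F_\mu^{\otimes\ell}$. Here $N\pi_0\to\infty$ and $\pi_1$ is a positive constant. ∎

### A.5. Proof of proposition 1

For part (a), first let $F$ be unimodal. By an affine change of scale, take the mode to be 0 and $\mu=1$. Apart from a possible atom at 0, $F$ has a density $h$ that is monotone on each half-line, so $h(x)\le1/|x|$. Put $t=\delta/16$ and $r=1+1/t$, and define $P'$ and $Q'$ as follows.

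(i) On $(-\infty,-r)$ and $(r,\infty)$, take $P'=Q'=F$. By monotonicity the errors are $F([-r-1,-r))$ and $F((r-1,r])$, each at most $t$.

(ii) On $[-t,t]$, take $P'=F$ and $Q'=0$. On $[1-t,1+t]$, take $P'=0$ and $Q'=F_1$. Each error is at most $4t$.

(iii) On each of the three remaining intervals, $h(x)$ and $h(x-1)$ are monotone and bounded by $1/t$. Replace them by their averages over cells of width at most $t^2$. The total error is at most $6t$.

The overall error is at most $\delta$, and there are $O(\delta^{-3})$ cells.

For the class of densities, use the cells of a grid of width $w$ that meet $[-r,r]\cup[\mu-r,\mu+r]$. Average both densities on these cells, and put $P'=Q'=0$ on the at most three remaining intervals. The averaging error for each density is at most

$$w^{-1}\int_{-w}^w\int|h(x+t)-h(x)|\,\mathrm dx\,\mathrm dt\le2B_0w^b.$$

The total error is at most $4B_0w^b+2B_0r^{-b}$, so $O(\delta^{-2/b})$ cells suffice.

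For integer-valued noise, restrict both measures to the integers in $[-r,r]$ and their translates by $\mu$, and make each of these points a cell. The error is at most $2B_0r^{-b}$, with $O(r)$ cells in all.

For part (b), apply lemma 3 to $(F_\mu,F)$ with $\omega=\omega_n$, obtaining $s$ and $f^*$. Use tameness with $\delta=e^{-2M}/(2L)$, so that $K=\lceil B\delta^{-\gamma}\rceil=n^{o(1)}$. The function $f'=[\log(\mathrm dQ'/\mathrm dP')]_M$ can be taken constant on cells, and it minimizes $\Psi_s(f;Q',P')$ over $|f|\le M$. For such $f$, passing between $(F_\mu,F)$ and $(Q',P')$ changes $\Psi_s$ by at most $e^M\delta$. Summing over the cells $A$ gives

$$\sum_AF_\mu(A)^{1-s}F(A)^s\le\Psi_s(f';F_\mu,F)\le\Psi_s(f^*;F_\mu,F)+2e^M\delta\le e^{-(1+\varepsilon/2)g(s)/\ell}.$$

Thus $\ell\ge(1+\varepsilon/2)\ell_K^*(\mu,u)$. ∎

### A.6. Proofs of theorem 4 and corollary 1

Take $\omega_n=\min(u,\min_j|I_j|)$. By inequality (14) and theorem 1, every segment is itself significant and every significant interval meets a segment, except with probability at most $qe^{-(1+\varepsilon/2)u}+o(1)=o(1)$. These two facts imply event (9). They also show that each component of $W$ contains a segment. If $\underline d>2L$, event (9) prevents a component from containing two segments. This proves part (a).

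For part (b), the claim under $H_0$ is theorem 1. Let $W^*$ be the set on the right-hand side of expression (9), so $|W^*|\le3qL$. By part (a) we may work on event (9), where $\lambda_-\le\lambda_n^*\le\lambda_+$ with

$$\lambda_-=\log(qL^2)+2\log v,\qquad\lambda_+=\log(3qL^3)+2\log v.$$

Since $u\le v$, the hypotheses give $\lambda_++r_n=o(v)$.

The set $W^*$ contains at most $3qL^2$ intervals of length at most $L$. By lemma 1 with $x=\lambda_-$, every selected interval meets a segment, except with probability at most $12/v+o(1)$.

Fix an integer $k\ge5$. Split each $I_j$ into $k$ consecutive pieces with lengths between $|I_j|/(2k)$ and $2|I_j|/k\le L/2$. Each piece has $\tau\ge1/(2k)$. By lemma 2, all pieces have $X>\lambda_+$, and so are selected, except with probability at most $kqe^{-u/(2k)}+o(1)=o(1)$.

On these events, the union of the selected intervals contains every segment and extends less than $L/2$ beyond the segments. Each of its components contains a segment, and exactly one because $\underline d>L$. A selected interval in the $j$th component meets $I_j$, so its right end point is at least $\min I_j$ and its left end point is at most $\max I_j$. The first and last pieces are selected, so the two points in step 3 lie in the first and last piece respectively.

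It follows that $\hat I_j\subseteq I_j$ and $|\hat I_j|\ge(1-4/k)|I_j|$, whence $D(\hat I_j,I_j)\le4/k$. As $k$ is arbitrary, result (10) holds for some $\delta_n\to0$. The statement for tame noise follows from proposition 1, part (b), on replacing $\varepsilon$ by $\varepsilon/3$.

For corollary 1, we may take $\varepsilon\le1$. The proof of theorem 3 applies along any subsequence. Hence, for each integer $k\ge2$, we have $\ell>(1-1/k)\ell^*(\mu,k)$ for all large $n$. Choose integers $u_n\to\infty$, with $u_n\le\log n$, so slowly that this holds with $k=u_n$. Then $(1+\varepsilon)\ell>(1+\varepsilon/2)\ell^*(\mu,u_n)$ for large $n$, and theorem 4, part (b), applies with $q=1$. ∎

### A.7. Proof of theorem 5

Take $N=\lfloor n/(3L)\rfloor$ slots of length $\ell$ whose left end points are $3L$ apart. For large $n$ we have $N\ge2q$. Place the segments in a uniformly chosen set of $q$ slots. Then $\underline d>2L$, and a set satisfying expression (9) determines which slots are occupied.

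Apply lemma 4 with $u=\log q$. The data can be generated by independently marking each empty slot with probability $\pi_0$ and each occupied slot with probability $\pi_1$. Marked slots are drawn from $\Gamma$, and unmarked slots from the appropriate residual distribution.

The numbers $N_0$ and $N_1$ of marked empty and marked occupied slots are binomial, with means $(N-q)\pi_0\to\infty$ and $q\pi_1=q^{\varepsilon/2}\to\infty$. Reveal the set of marked slots and the set of unmarked occupied slots. Given these sets and the data, all $\binom{N_0+N_1}{N_1}$ choices of the remaining occupied slots are equally likely. The average probability of success is therefore at most $E\{1/\binom{N_0+N_1}{N_1}\}\to0$. ∎

### A.8. Proof of proposition 2 and calculations for Table 1

In the first four rows of Table 1, direct integration gives $C_s=s(1-s)\mu^2/2$, $s\mu$, $(1-s)|\mu|$ and $-\log(1-|\mu|)$ respectively. For the first row we use

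$$\inf_{0<s<1}\frac{g(s)}{s(1-s)}=(\sqrt v+\sqrt u)^2. \tag{16}$$

In general $1-e^{-C_s}=\int\phi_s(\mathrm dQ,\mathrm dP)$, and Taylor's formula gives

$$\phi_s(x,y)=s(1-s)\,y\int_1^{x/y}(x/y-t)\,t^{-1-s}\,\mathrm dt. \tag{17}$$

In the last row, the interval $(0,\mu)$ contributes $\{1+o(1)\}\mu\phi_s(h_-,h_+)$ and its complement contributes $O\{s(1-s)\mu^2\}$, uniformly in $s$. As $s\downarrow0$, the ratio $\phi_s(h_-,h_+)/s$ increases to $h_-\log(h_-/h_+)-h_-+h_+$. The entry follows because $u=o(v)$.

For part (a) of proposition 2, cut the line at 0. The cell probabilities change from $\frac12$ to $\frac12\pm d_j$. Condition (2), the bound $|I_j|\ge v^2$ and continuity of $h$ at 0 give $2d_j^2\ge\{1+\varepsilon-o(1)\}v/|I_j|$, uniformly in $j$. By the binomial series,

$$e^{-C_s}=\tfrac12\{(1+2d_j)^{1-s}+(1-2d_j)^{1-s}\}\le1-2s(1-s)d_j^2.$$

Take $u=\sqrt{v\log(2q)}$, so that $u=o(v)$ and $u/\log(2q)\to\infty$. Equation (16) gives $\ell_2^*(\mu_j,u)\le\{1+o(1)\}|I_j|/(1+\varepsilon)$. Condition (7) holds because $qL=n^{o(1)}$.

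For part (b), fix a partition whose cells $A$ have positive probability. Then $F_\mu(A)-F(A)=-\mu\int_Ah'+o(\mu)$. By equation (17), uniformly in $s$,

$$C_s=\tfrac12s(1-s)\mu^2\Big\{\sum_A\Big(\int_Ah'\Big)^2\Big/F(A)+o(1)\Big\}.$$

The sum is the squared norm in $L^2(F)$ of the projection of $h'/h$ onto the functions that are constant on cells. Step functions are dense in $L^2(F)$, so the sum can be made arbitrarily close to $\mathcal I$. Now apply equation (16). ∎

### A.9. Proof of theorem 6

Put $\varepsilon=a/10$ and $w_0=(1+\varepsilon)\log(n/\ell)/(\ell\log2)$. We first construct a set $U\subseteq[0,1)$ of Lebesgue measure $6w$, with $w\sim w_0$, and a set $\mathcal M_n\subseteq(0,\ell^{-2/3}]$ with $|\mathcal M_n|\ge n^{a/4}$. The translates $U_\nu=U+\nu$, $\nu\in\mathcal M_n\cup\{0\}$, will have pairwise intersections of measure $o(w)$, uniformly.

In the first case, take $U=[0,6w_0)$ and let $\mathcal M_n$ consist of the multiples of $6w_0$ in $(0,\ell^{-2/3}]$. The translates are disjoint.

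In the second case, put $k=\lfloor K/5\rfloor$ and use the multiples of $1/k$. Divide $[0,1)$ into $k$ equal cells and include each in $U$ independently with probability $6w_0$. The measure of $U$ has mean $6w_0$. For $1\le j\le k$, the measure of $U\cap(U+j/k)$ has mean at most $36w_0^2$. One cell changes each of these measures by at most $2/k$. By the bounded differences inequality (McDiarmid, 1989), each deviates from its mean by more than $k^{-1/3}$ with probability at most $2\exp(-k^{1/3}/2)$. Since $w_0\asymp1/\log n$, a suitable $U$ exists.

In both cases $\mathbf 1_{U_\mu}-\mathbf 1_U$ is constant on the cells of a partition into at most $K$ intervals.

Let $h_0(x)=\frac16\exp\{-(|x|-2)^+\}$, and define the densities

$$h_n=\frac{h_0\,2^{\mathbf 1_U}}{1+w},\qquad p_\mu=\frac{h_0\,2^{\mathbf 1_{U_\mu}}}{1+w}.$$

In the first case the $h_n$ have uniformly bounded variation and exponential tails, so they are tame by proposition 1.

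The ratio $h_n(x-\mu)/p_\mu(x)$ lies in $[e^{-\mu},e^\mu]$. The squared Hellinger distance between these two densities is thus $O(\ell^{-4/3})$. Replacing $h_n(\cdot-\mu)$ by $p_\mu$ on a segment of length $O(\ell)$ changes all probabilities by $o(1)$, and we make this replacement.

For a given window, let $N_\nu$ count the observations in $U_\nu$. The likelihood ratio of $p_\nu$ to $h_n$ on the window is $\Lambda_\nu=2^{N_\nu-N_0}$. Under $p_\mu$, an observation falls in $U_\mu$ with probability $\{2+o(1)\}w$, and in any other $U_\nu$ with probability $\{1+o(1)\}w$.

For part (a), use the $O(n/\ell)$ windows of length $\lfloor(1-\varepsilon/3)\ell\rfloor$ that start at multiples of $\lfloor\varepsilon\ell/3\rfloor$. Reject if $\Lambda_\mu>(n/\ell)\log n$ in some window. By Markov's inequality, the type I error probability is $O(1/\log n)$. The segment contains one of the windows, and in that window

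$$\log\Lambda_\mu=\{(1+\varepsilon)(1-\varepsilon/3)+o_P(1)\}\log(n/\ell).$$

The constant exceeds 1, so the power tends to 1.

For part (b), let $\ell'=\lceil(1+\varepsilon)\ell\rceil$ and $N=\lfloor n/\ell'\rfloor$, so that $\ell'w\log2\sim(1+\varepsilon)^2\log N$. Let $\bar Q$ be the average of $p_\mu^{\otimes\ell'}$ over $\mu\in\mathcal M_n$. Its likelihood ratio is $\bar\Lambda=|\mathcal M_n|^{-1}\sum_\nu\Lambda_\nu$. Under $p_\mu^{\otimes\ell'}$, the term with $\nu=\mu$ contributes at most

$$N^{(1+\varepsilon)^2-a/4+o_P(1)}\le N^{1-a/25+o_P(1)}.$$

For $\nu\ne\mu$ we have $E\,2^{N_\nu}\le\exp[\{1+o(1)\}\ell'w]$, and also $N_0=\{1+o_P(1)\}\ell'w$. By Markov's inequality, the remaining terms together contribute at most

$$\exp[\{1-\log2+o_P(1)\}\ell'w]\le N^{0.54+o_P(1)}.$$

These bounds are uniform in $\mu$. Hence the event $\{\bar\Lambda\le N^{1-a/50}\}$ has $\bar Q$-probability $\pi_1\to1$. Let $\Gamma$ be $\bar Q$ conditioned on this event. Inequality (15), with slots of length $\ell'$ and $\pi_0=\pi_1N^{a/50-1}$, completes the proof. ∎

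## References

Arias-Castro, E., Castro, R. M., Tánczos, E. and Wang, M. (2018) Distribution-free detection of structured anomalies: permutation and rank-based scans. *J. Am. Statist. Ass.*, **113**, 789–801.

Arias-Castro, E., Donoho, D. and Huo, X. (2005) Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theor.*, **51**, 2402–2425.

Bickel, P. J. (1982) On adaptive estimation. *Ann. Statist.*, **10**, 647–671.

Blahut, R. E. (1974) Hypothesis testing and information theory. *IEEE Trans. Inform. Theor.*, **20**, 405–417.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018) Variable selection with Hamming loss. *Ann. Statist.*, **46**, 1837–1875.

Cai, T. T., Jeng, X. J. and Li, H. (2012) Robust detection and identification of sparse segments in ultrahigh dimensional data analysis. *J. R. Statist. Soc.* B, **74**, 773–797.

Chan, H. P. and Walther, G. (2013) Detection with the scan and the average likelihood ratio. *Statist. Sin.*, **23**, 409–428.

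Cheng, H.-C., Datta, N., Liu, N., Nuradha, T., Salzmann, R. and Wilde, M. M. (2024) An invitation to the sample complexity of quantum hypothesis testing. *Preprint* arXiv:2403.17868.

Chernoff, H. (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, **23**, 493–507.

Compton, S. and Valiant, G. (2025) Attainability of two-point testing rates for finite-sample location estimation. *Preprint* arXiv:2502.05730.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015) Hypothesis testing by convex optimization. *Electron. J. Statist.*, **9**, 1645–1712.

Hoeffding, W. (1965) Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, **36**, 369–401.

Huber, P. J. (1965) A robust version of the probability ratio test. *Ann. Math. Statist.*, **36**, 1753–1758.

Ibragimov, I. A. and Has'minskii, R. Z. (1981) *Statistical Estimation: Asymptotic Theory*. New York: Springer.

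Jeng, X. J., Cai, T. T. and Li, H. (2010) Optimal sparse segment identification with application in copy number variation analysis. *J. Am. Statist. Ass.*, **105**, 1156–1166.

Jula Vanegas, L., Behr, M. and Munk, A. (2022) Multiscale quantile segmentation. *J. Am. Statist. Ass.*, **117**, 1384–1397.

Kou, J. (2017) Identifying the support of rectangular signals in Gaussian noise. *Preprint* arXiv:1703.06226.

Lau, T. S., Tay, W. P. and Veeravalli, V. V. (2019) A binning approach to quickest change detection with unknown post-change distribution. *IEEE Trans. Signal Process.*, **67**, 609–621.

Massart, P. (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, **18**, 1269–1283.

McDiarmid, C. (1989) On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge: Cambridge University Press.

Page, E. S. (1954) Continuous inspection schemes. *Biometrika*, **41**, 100–115.

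Pensia, A., Jog, V. and Loh, P.-L. (2024) The sample complexity of simple binary hypothesis testing. *Preprint* arXiv:2403.16981.

Ritov, Y. (1990) Asymptotic efficient estimation of the change point with unknown distributions. *Ann. Statist.*, **18**, 1829–1839.

Stone, C. J. (1975) Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, **3**, 267–284.

Walther, G. and Perry, A. (2022) Calibrating the scan statistic: finite sample performance versus asymptotics. *J. R. Statist. Soc.* B, **84**, 1608–1639.

Wang, Q. and Gao, C. (2026) Instance-optimal adaptive location estimation via multiscale mid-summaries. *Preprint* arXiv:2609.20749.
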